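\documentclass[amssymb,amsmath,nofootinbib]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{{\cal G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\str}{\operatorname{str}}

\begin{document}

\title{How Many Letters Replace a Fermion?\\
Alphabet Bounds for the Loop Series of the Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Loop Calculus of Chernyak and Chertkov expands the determinant of an $N\times N$ matrix around
a solution of the Gaussian Belief Propagation equations. It uses two even and two odd (Grassmann)
states on each edge of the graph of the matrix. We ask how far this state space can be simplified
if every generalized loop is to keep its weight. The competing model may have arbitrary complex
factors that depend on the whole matrix. If the graph has a $K_t$ minor, a model without odd states
needs $\Omega(\sqrt{t/\log t})$ letters, for every matrix and solution for which the series is
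defined. Below this size both even and both odd states are necessary whenever the solution is
contracting, as the standard solution for a walk-summable matrix is. Conversely, $2^{g+2}$ letters
suffice in orientable genus $g$, and $2k+2$ letters suffice at treedepth $k$, which is optimal in
the worst case up to a constant factor. Thus four letters are enough for the square lattice, while
two coupled layers of it require $N^{\Theta(1)}$. Some graphs of bounded treewidth require
$\Omega(\log N/\log\log N)$ letters.
\end{abstract}

\maketitle

Belief Propagation (BP) computes the partition function of a graphical model exactly on a tree and
approximately on other graphs. The Loop Calculus \cite{CC06} describes the error by a finite series
with one term for each generalized loop, that is, for each subgraph without nodes of valence one.
Its extension, the Loop Tower \cite{CC07}, covers models whose edge variables take values in any
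finite alphabet. In applications the series is truncated, so the individual terms matter as much as
their sum.

Chernyak and Chertkov \cite{CC08} found such a series for $\det H$, with the Gaussian BP (GBP)
estimate as its leading term. They wrote the determinant as a Berezin integral in which each edge
carries a graded space of dimension $(2|2)$. The series was later given a multiplicative form
\cite{JCC09}, and the solutions around which it can be built were recently counted \cite{Wat26}.
Since an edge has only four states, it is natural to ask whether the grading is needed. Could the
same series come from the Loop Tower of an ordinary model with a somewhat larger alphabet? Could at
least one of the odd states be spared?

The question needs a condition, because a model that knows $H$ can store $\det H$ in a single
factor. We consider two conditions, both satisfied in \cite{CC08}. Under the first, the factors may
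depend on all of $H$, but each generalized loop must keep its weight. Under the second, only the
total must be right, but the factor at a node sees only its own row and column, and an edge
disappears when its entries vanish.

In the plane the fermionic sign of a loop can be replaced by local phases \cite{KW52}. The negative
answer to P\'olya's problem shows that changing the signs of entries does not remove it in general
\cite{Pol13}. The closest earlier result is due to Regts and Sevenster \cite{RS}. They showed that
the determinant of an adjacency matrix is the partition function of a $(2|2)$ model, and of no
ordinary model that uses the same symmetric factors on all graphs. Their proof rewires copies of a
cycle and applies the antisymmetrization identity of \cite{DGLRS}. It does not apply to factors
adapted to the graph, and the planar case shows that adaptation changes the answer. In the other
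direction, Kraus et al.\ \cite{KSVC} convert fermionic tensor networks on lattices into ordinary
ones by adding bonds that carry parities. Those bonds also act where there is no excitation, so
such conversions are outside both of our conditions.

We prove a lower bound for models adapted to the graph and to the matrix, and we know of no earlier
bound of this kind. Under either condition, a $K_t$ minor forces an ordinary model to have
$\Omega(\sqrt{t/\log t})$ letters. A graded model below this size needs two even and two odd
states. (Under the first condition, this last statement assumes a contracting solution, as defined
below.) We also construct ordinary models, and we give examples on which our constructions are
optimal or nearly so.

The main step is a statement about a complete digraph whose arcs carry matrices. It is a linear
relative of results on zero-sum cycles \cite{AK21} and rainbow cycles \cite{CGMMM,BBK22,Siv26a},
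where arcs carry group elements or maps of a finite set. From \cite{CGMMM,BBK22} we borrow two
ideas: a repeated vertex can be replaced by redundant ones, and an image can be compressed one step
at a time. Those papers rely on finiteness and meet no cancellation, whereas our weights are
arbitrary complex numbers.

Section \ref{sec:setup} recalls the series and defines the competing models. Section
\ref{sec:lower} derives the lower bound, Theorem \ref{th:lower}. Section \ref{sec:upper} gives the
constructions, Theorem \ref{th:upper}, and states how sharp they are, Theorem \ref{th:sharp}.
Section \ref{sec:summary} lists consequences and the remaining gaps. Appendix \ref{app:terms}
verifies the form of the loop terms, and Appendix \ref{app:sharp} proves Theorem \ref{th:sharp}.

\section{Introduction: Loop Series and Vertex Models}
\label{sec:setup}

Let $H$ be a complex $N\times N$ matrix. Its graph $\G=\G(H)$ joins distinct nodes $a$ and $b$,
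written $a\sim b$, unless $H_{ab}=H_{ba}=0$. Cycles and paths never repeat a node, while walks may.
A \emph{corner} is a triple $(a,b,c)$ with $a\sim b\sim c$ and $a\ne c$. The graph has a $K_t$
\emph{minor} if it contains $t$ disjoint connected sets of nodes, any two of which are joined by an
edge.

When discussing the series we assume, with \cite{CC08}, that $H_{ab}H_{ba}\neq0$ on edges. A
\emph{GBP solution} is a family of non-zero numbers $\gamma_{ab}$, $a\sim b$, such that
\begin{equation}
-H_{ab}H_{ba}\gamma_{ba}=H_{bb}+\sum_{c\sim b,\;c\ne a}\gamma_{cb}^{-1},
\qquad H_{ab}H_{ba}\gamma_{ab}\gamma_{ba}\ne1 .
\label{gbp}
\end{equation}
The inequality is needed for the series to be defined. Put $u_{ab}=1/(H_{ba}\gamma_{ab})$,
$x_{ab}=u_{ab}u_{ba}$ and $D_a=H_{aa}+\sum_{b\sim a}\gamma_{ba}^{-1}$. Equation~(\ref{gbp}) says
that $D_a\gamma_{ba}=1-1/x_{ab}$, whence
\begin{equation}
H_{ab}=-\frac{D_au_{ab}}{1-x_{ab}},\qquad
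H_{aa}=D_a\Big(1+\sum_{b\sim a}\frac{x_{ab}}{1-x_{ab}}\Big).
\label{param}
\end{equation}
Conversely, any non-zero $D_a$ and $u_{ab}$ with $x_{ab}\ne1$ define a matrix and a solution. With
$Z_{\rm BP}=\prod_aD_a/\prod_{\{a,b\}}(1-x_{ab})$, the series of \cite{CC08} reads
$\det H=Z_{\rm BP}(1+\sum_CR(C))$, where $C$ runs over the non-empty generalized loops and
\begin{equation}
R(C)=\sum_{C'}(-1)^{\deg C'}\prod_{(a,b)\in C'}u_{ab}
\prod_{\{a,b\}\in C\setminus C'}(-x_{ab})\prod_{a\notin C'}\big(1-d_C(a)\big).
\label{series}
\end{equation}
Here $C'$ is a possibly empty family of disjoint oriented cycles in $C$, $\deg C'$ is the number of
these cycles, and $d_C(a)$ is the valence of $a$ in $C$. The factors printed in \cite{CC08} reduce
to these up to the direction of the arrows and a sign per arrow. Appendix \ref{app:terms} fixes the
signs by a direct expansion.

For a closed walk $W$ let $u(W)$ be the product of the $u_{ab}$ along it, and let $\bar W$ be the
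reversed walk. When $C$ is a cycle, Eq.~(\ref{series}) becomes
\begin{equation}
R(C)=u(C)u(\bar C)-u(C)-u(\bar C).
\label{cycle}
\end{equation}
We call a solution \emph{contracting} if $|u(W)|<1$ for every closed walk of positive length. This
holds when $H$ is Hermitian and all $|x_{ab}|<1$, because Eq.~(\ref{param}) then gives
$|u_{ab}|^2=|x_{ab}D_b/D_a|$. In particular it holds for the limit of the GBP iteration on a real
symmetric walk-summable matrix \cite{MJW06}. There the pair beliefs are non-degenerate Gaussians,
and $x_{ab}$ is their squared correlation coefficient.

Our examples use $u_{ab}=s\in(0,1)$ and $D_a=1-s^2$. We write $H_s(\G)$ for the resulting matrix
together with this solution. Its entries are $-s$ on edges and $1+(d_\G(a)-1)s^2$ on the diagonal,
so it is diagonally dominant for small $s$. A cycle of length $\ell$ has $R(C)=s^{2\ell}-2s^\ell$.

A \emph{$(p|p')$ vertex model} places on each edge a graded space with $p$ even and $p'$ odd
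states, attached to one end, with the dual space attached to the other end. Each node carries an
even complex tensor $f_a$. The partition function is the contraction of these tensors with the
Grassmann sign rule. Smaller edge spaces are included by padding with zeros. A $(q|0)$ model is
called \emph{ordinary}, with $q$ letters. Its partition function is
$\sum_\sigma\prod_af_a(\sigma_a)$, where $\sigma_a$ lists the letters on the edges at $a$.

A model is in a \emph{BP gauge} if each edge has an even ground state $0$, each $f_a(0,\dots,0)$ is
non-zero, and $f_a$ vanishes when exactly one argument is excited, that is, different from $0$. Its
loop term $\tilde R(C)$ is the total weight of the configurations excited exactly on $C$, divided
by the weight of the ground configuration. For a corner $(a,b,c)$, let $M_{abc}$ be the matrix of
values of $f_b/f_b(0,\dots,0)$ with only $\{a,b\}$ and $\{b,c\}$ excited. Since $f_b$ is even,
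$M_{abc}$ is block diagonal, with an even block $M_+$ of size $p-1$ and an odd block $M_-$ of size
$p'$. We absorb the local ordering signs in $M_-$. For a cycle $C=(a_1,\dots,a_\ell)$ we then have
\begin{equation}
\tilde R(C)=\str\big(M_{a_\ell a_1a_2}M_{a_1a_2a_3}\cdots M_{a_{\ell-1}a_\ell a_1}\big),
\qquad \str M=\tr M_+-\tr M_- .
\label{str}
\end{equation}

The two conditions can now be stated.
\begin{itemize}
\item A model on $\G(H)$ in a BP gauge \emph{reproduces the series} of $(H,\gamma)$ if
$\tilde R(C)=R(C)$ for all generalized loops. Its factors may depend on $H$ and $\gamma$ in any
way. Our lower bounds use this equality for cycles only.
\item A \emph{local representation} on a graph $\G$ assigns to each node $a$, and to each value of
row $a$ and column $a$, a tensor on the edges of $\G(H)$ at $a$. The resulting model on $\G(H)$
must have partition function $\det H$ whenever $\G(H)\subseteq\G$. The rule may depend on $\G$ and
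$a$, and it need not be continuous.
\end{itemize}

\section{Clique Minors, Traces and the Lower Bound}
\label{sec:lower}

The argument has three steps. Section \ref{sub:minor} turns a model into a labelling of a complete
digraph on whose cycles a certain trace vanishes. Section \ref{sub:walks} finds a closed walk on
all of whose powers the trace still vanishes. Section \ref{sub:count} reads the eigenvalues from
these powers.

\subsection{Reduction to a Complete Digraph}
\label{sub:minor}

Let a $(p|p')$ model with $p+p'\le q$ satisfy $\tilde R(C)=R(C)$ on all cycles. Let ${\cal M}$ be
the algebra of tuples $(M,z_0,z_1,z_2)$, where $M$ is block diagonal as above and the $z_i$ are
complex numbers. Its dimension is at most $q^2+3$. The functional $\tau=\str M-z_0+z_1+z_2$ is a
trace, that is, $\tau(XY)=\tau(YX)$. Give the corner $(a,b,c)$ the element
\begin{equation}
\big(M_{abc},\;u_{bc}u_{cb},\;u_{bc},\;u_{cb}\big)\in{\cal M}.
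\label{corner}
\end{equation}
By Eqs.~(\ref{cycle}) and (\ref{str}), $\tau$ vanishes on the product of these elements around any
cycle.

Suppose that $\G$ has a $K_{2n}$ minor with sets $B_i^-,B_i^+$, $1\le i\le n$. Choose an edge
$(i^-,i^+)$ from $B_i^-$ to $B_i^+$. For $i\ne i'$ choose a path from $i^+$ to $i'^-$ inside
$B_i^+\cup B_{i'}^-$. Extend it by $i^-$ at the start and by $i'^+$ at the end, and let $A_{ii'}$
be the product of the elements at the corners of the extended path. For distinct
$i_1,\dots,i_\ell$, the sets $B_{i_r}^+\cup B_{i_{r+1}}^-$, with $r$ taken modulo $\ell$, are
disjoint. The paths and the chosen edges therefore form a cycle of $\G$, and
\begin{equation}
\tau\big(A_{i_1i_2}A_{i_2i_3}\cdots A_{i_\ell i_1}\big)=0
\qquad\text{for distinct }i_1,\dots,i_\ell,\quad \ell\ge2 .
\label{zero}
\end{equation}

\subsection{From Cycles to Closed Walks}
\label{sub:walks}

In this Subsection ${\cal M}$ is any unital algebra of dimension at most $d$ with a trace $\tau$,
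and the $A_{ab}$ are any elements satisfying Eq.~(\ref{zero}). The letters $a,b,c$ now denote
vertices of the complete digraph. Put $j=\lceil\log_2(d+2)\rceil$ and $m=8jd$, and assume that
$n\ge m+2j$.

\subsubsection{Redundant vertices}

For a set $U$ of vertices and distinct $a,b\notin U$, let $S_U(a,b)\subseteq{\cal M}$ be the linear
span of the products along the paths from $a$ to $b$ whose interior vertices lie in $U$. It
contains $A_{ab}$. The arc $(b,a)$ closes each such path into a cycle, so
\begin{equation}
\tau\big(S_U(a,b)A_{ba}\big)=0 .
\label{close}
\end{equation}
Call a triple $(a,c,b)$ of distinct vertices outside $U$ \emph{good} if
$S_{U\cup\{c\}}(a,b)=S_U(a,b)$, and \emph{bad} otherwise. For a good triple
\begin{equation}
S_U(a,c)A_{cb}\subseteq S_{U\cup\{c\}}(a,b)=S_U(a,b).
\label{good}
\end{equation}

Choose distinct vertices $a,b,v_1,\dots,v_m$ uniformly at random, and let
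$U_i=\{v_1,\dots,v_i\}$. The spaces $S_{U_i}(a,b)$ increase with $i$, so they change at most $d$
times. Hence, for some $i<m$, the triple $(a,v_{i+1},b)$ is bad for $U_i$ with probability at most
$d/m=1/(8j)$. Given $U_i$, this triple is uniform among the triples outside $U_i$. We can therefore
fix a set $U$ with $|U|<m$ for which the fraction of bad triples is at most $1/(8j)$.

At least $2j+1$ vertices lie outside $U$. Choose from them, at random, a vertex $b$ and a set $J_0$
of $2j$ other vertices. There are fewer than $8j^2$ triples of the form $(a,b,c)$ or $(a,c,b)$ with
distinct $a,c\in J_0$. The expected number of bad ones is below $j$. Fix a choice with fewer than
$j$ bad triples, and delete from $J_0$ one vertex of each. What remains contains a set $J$ of size
$j$ for which all these triples are good.

For $c\in J$ put $X_c=A_{bc}A_{cb}$. For distinct $a,c\in J$, two applications of Eq.~(\ref{good})
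give
\[
S_U(a,b)X_c\subseteq S_U(a,c)A_{cb}\subseteq S_U(a,b).
\]
Thus $A_{ab}Y\in S_U(a,b)$ for every product $Y$, possibly empty, of elements $X_c$ with
$c\in J\setminus\{a\}$. Repetitions in $Y$ are allowed. Equation~(\ref{close}) now gives
$\tau(X_aY)=\tau(A_{ab}YA_{ba})=0$. By cyclicity,
\begin{equation}
\tau(X_{c_1}\cdots X_{c_r})=0\quad
\text{if $c_1,\dots,c_r\in J$ and some index occurs exactly once.}
\label{once}
\end{equation}

\subsubsection{A triangular system}

Order $J$, and for a non-empty $T\subseteq J$ let $X_T$ be the ordered product of the $X_c$ with
$c\in T$. Suppose that each $T$ has an exponent $r_T\ge1$ with $\tau(X_T^{r_T})\ne0$. We show that
the $X_T$ are then linearly independent.

Given a non-trivial relation $\sum_T\lambda_TX_T=0$, take $T$ minimal under inclusion with
$\lambda_T\ne0$. Multiply the relation by $X_T^{r_T-1}$ and apply $\tau$. Every other set $T'$ with
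$\lambda_{T'}\ne0$ has an element outside $T$. That index occurs exactly once in
$X_{T'}X_T^{r_T-1}$, so the term vanishes by Eq.~(\ref{once}). We are left with
$\lambda_T\tau(X_T^{r_T})=0$, which is false.

Independence gives $2^j-1\le d$, contrary to the choice of $j$. So some $T$ has no such exponent,
and we have proved the following.

\begin{lemma}
\label{lem}
Let the arcs of the complete digraph on $n\ge(8d+2)\lceil\log_2(d+2)\rceil$ vertices carry elements
of a unital algebra of dimension at most $d$. If a trace $\tau$ vanishes on the product around
every directed cycle, then the product $X$ along some closed walk of positive length satisfies
$\tau(X^r)=0$ for all $r\ge1$.
\end{lemma}

\subsection{Counting Even and Odd States}
\label{sub:count}

Apply Lemma \ref{lem} with $d=q^2+3$ to the labelling of Section \ref{sub:minor}. The walk in the
digraph corresponds to a closed walk $W$ in $\G$. Let $X_\pm$ be the two matrix blocks of its
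product, and let $\alpha=u(W)$ and $\beta=u(\bar W)$. Then
\[
\tr X_+^r+\alpha^r+\beta^r=\tr X_-^r+(\alpha\beta)^r\qquad(r\ge1).
\]
A finite multiset of non-zero complex numbers is determined by its power sums. Writing ${\rm sp}$
for the multiset of non-zero eigenvalues, we obtain
\begin{equation}
{\rm sp}(X_+)\uplus\{\alpha,\beta\}={\rm sp}(X_-)\uplus\{\alpha\beta\}.
\label{spec}
\end{equation}
The left side has at least two elements, so $p'\ge1$. If the solution is contracting, then
$\alpha\beta$ differs from both $\alpha$ and $\beta$. Hence ${\rm sp}(X_-)$ contains the multiset
$\{\alpha,\beta\}$ and ${\rm sp}(X_+)$ contains $\alpha\beta$. This gives $p'\ge2$ and $p-1\ge1$.

Now consider a local $(p|p')$ representation with $p+p'\le q$. At the identity matrix its factors
are numbers $\zeta_a$ with $\prod_a\zeta_a=1$. Fix $s\in(0,1)$. For a cycle $C$ of length $\ell$,
take the matrix equal to $H_s(C)$ on $C$ and to the identity elsewhere. It has $Z_{\rm BP}=1$ and
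determinant $1+s^{2\ell}-2s^\ell$. At a node $b$ of $C$, the tensor $f_b/\zeta_b$ is a matrix
$M_{abc}$ with blocks of sizes $p$ and $p'$, and it depends only on the corner. The determinant is
the supertrace of the product of these matrices.

Replace the element (\ref{corner}) by $(M_{abc},1,s^2,s)$ and take $\tau=\str M-z_0-z_1+2z_2$.
Again $\tau$ vanishes on all cycles, and Eq.~(\ref{spec}) is replaced by
\[
{\rm sp}(X_+)\uplus\{\alpha,\alpha\}={\rm sp}(X_-)\uplus\{1,\alpha^2\},
\qquad \alpha=s^{|W|}\in(0,1).
\]
Hence $p\ge2$ and $p'\ge2$. Collecting the three cases, we arrive at the main result.

\begin{theorem}
\label{th:lower}
Let $\G$ have a $K_t$ minor with $t\ge(16q^2+52)\lceil\log_2(q^2+5)\rceil$, and let $p+p'\le q$.
\begin{enumerate}
\item[(a)] For every $H$ with graph $\G$ and every GBP solution, a $(p|p')$ model that reproduces
the terms of all cycles has $p'\ge1$. In particular, no ordinary model with $q$ letters reproduces
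the series.
\item[(b)] If the solution is contracting, such a model has $p\ge2$ and $p'\ge2$.
\item[(c)] Every local $(p|p')$ representation of the determinant on $\G$ has $p\ge2$ and
$p'\ge2$.
\end{enumerate}
\end{theorem}

\section{Ordinary Models for the Loop Series}
\label{sec:upper}

Section \ref{sub:conn} reduces the removal of the odd states to producing the sign of a single
cycle. Section \ref{sub:build} produces this sign in two ways, and Section \ref{sub:sharp} compares
the outcome with lower bounds.

\subsection{Sign Connections}
\label{sub:conn}

A \emph{sign connection} of size $\kappa$ assigns a $\kappa\times\kappa$ matrix $K_{abc}$ to each
corner, so that the product around every oriented cycle has trace $-1$. Given one, we use
$2\kappa+2$ letters: the ground letter $0$, a letter $*$, and an arrow in either direction carrying
an index in $\{1,\dots,\kappa\}$. If the edges marked $*$ at $b$ lead to the set of nodes $S$, put
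\[
f_b=\prod_{e\in S}({\rm i}\,u_{be})\times
\begin{cases}
1-|S| & \text{if no arrow meets $b$,}\\
u_{bc}\,(K_{abc})_{\mu\nu} & \text{if the only arrows are $a\to b$ with index $\mu$
 and $b\to c$ with index $\nu$,}\\
0&\text{otherwise.}
\end{cases}
\]
This model is in a BP gauge. In a configuration of non-zero weight the arrows form disjoint
oriented cycles, and summation over the indices gives $-1$ for each of them. An edge marked $*$
contributes ${\rm i}^2u_{ab}u_{ba}=-x_{ab}$. So the model reproduces Eq.~(\ref{series}), and it
does so separately for each pair $(C,C')$.

The same letters give a local representation. Put $f_b=H_{bb}$ if nothing is excited at $b$. Put
$f_b={\rm i}H_{bc}$ if the only excitation is $*$ on $\{b,c\}$, and
$f_b=-H_{bc}(K_{abc})_{\mu\nu}$ if the only excitations are two arrows as above. All other values
are zero. An edge marked $*$ has weight $-H_{bc}H_{cb}$, and an oriented cycle of length $\ell$ has
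weight $(-1)^{\ell-1}\prod H_{bc}$. The partition function is therefore the expansion of $\det H$
over permutations.

\subsection{Connections from Surfaces and from Forests}
\label{sub:build}

Let $\G$ embed in the orientable surface of genus $g$. We use the standard drawing of \cite{GL99}.
The punctured surface is a disc with $2g$ bands. It is immersed in the plane so that bands $2i-1$
and $2i$ cross once and nothing else overlaps. The nodes lie in the disc. The edges are smooth,
leave each node in distinct directions, and run lengthwise through the bands. A cycle $C$ that
passes $n_i$ times through band $i$ then has $\nu=\sum_in_{2i-1}n_{2i}$ self-crossings.

Let $\theta_{abc}$ be the turning angle at $b$ plus the total turning along the edge $(b,c)$. By
Whitney's theorem \cite{Whi37}, a closed plane curve with $\nu$ transversal double points has
rotation number of the parity of $\nu+1$. So the Kac--Ward phase is
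$w(C)=\prod e^{{\rm i}\theta_{abc}/2}=-(-1)^\nu$. The signs $\epsilon_i(C)=(-1)^{n_{2i}}$ are also
products of scalars over the corners of $C$. If they all equal $1$, then $\nu$ is even and
$w(C)=-1$. Consequently
\[
\big(1+w(C)\big)\prod_{i=1}^g\big(1+\epsilon_i(C)\big)=0
\]
for every cycle. Expand the product. The $2^{g+1}-1$ terms other than the constant $1$ sum to $-1$,
and each is a product of scalars over corners. Placing these scalars on a diagonal gives a sign
connection of size $2^{g+1}-1$.

The \emph{treedepth} of $\G$ is the least number $k$ of levels in a rooted forest on its nodes such
that every edge of $\G$ joins a node to one of its ancestors. Number the levels $1,\dots,k$ from
the roots. A connected subgraph contains a common ancestor of all its nodes, so a cycle has exactly
one node on its smallest level. We let that node supply the sign, much as a leader is used in
locally checkable proofs \cite{GS16}. For $b$ on level $l$ put
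\[
K_{abc}={\rm diag}(\underbrace{1,\dots,1}_{l-1},\,-l,\,\underbrace{0,\dots,0}_{k-l}).
\]
The product around a cycle equals the matrix of its node of smallest level $l$, and the trace is
$(l-1)-l=-1$. Together with Section \ref{sub:conn}, the two constructions prove the following.

\begin{theorem}
\label{th:upper}
Let $\G$ have orientable genus $g$ and treedepth $k$, and let $q=\min(2^{g+2},\,2k+2)$. For every
$H$ with graph $\G$ and every GBP solution, an ordinary model with $q$ letters reproduces the
series. The determinant also has an ordinary local representation on $\G$ with $q$ letters.
\end{theorem}

\subsection{Sharpness of the Constructions}
\label{sub:sharp}

Graphs of bounded treewidth have treedepth $O(\log N)$ \cite{NOM12}, so $O(\log N)$ letters suffice
for them. They have no large clique minors, and Theorem \ref{th:lower} leaves open whether a
constant would do. One may also hope that approximate loop terms are much cheaper than exact ones.
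The examples of Appendix \ref{app:sharp} rule out both possibilities. They also settle the complete
graph when the weights are bounded.

\begin{theorem}
\label{th:sharp}
Let $0<s<1$ and $\Lambda\ge1$. Consider ordinary models on $\G$ in a BP gauge, with $q$ letters,
and let $R$ denote the loop terms of $H_s(\G)$.
\begin{enumerate}
\item[(a)] For every $k\ge1$ there is a graph of treedepth at most $2k+2$ on which
$\Lambda^{-1}\le{\rm Re}\,(\tilde R(C)/R(C))\le\Lambda$ for all cycles implies $q\ge k/2+1$. The
same implication holds on every graph with a clique minor that is large enough in terms of $k$ and
$\Lambda$.
\item[(b)] There are arbitrarily large graphs of treewidth at most $9$ on which reproducing the
series requires $q=\Omega(\log N/\log\log N)$.
\item[(c)] On the complete graph with $N\ge4$, a model that reproduces the series and has operator
norms $\|M_{abc}\|\le\Lambda s$ needs $q>\lfloor N/2\rfloor/(e^3\Lambda^4)$. There is such a model
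with $\Lambda=1$ and $q=2N$.
\end{enumerate}
\end{theorem}

\section{Summary and Conclusions}
\label{sec:summary}

The fermionic series has four states per edge on every graph. The cost of reproducing it with an
ordinary alphabet depends strongly on the graph.
\begin{itemize}
\item Four letters suffice on planar graphs, and eight on the torus.
\item The $L\times L\times2$ lattice has a $K_L$ minor, whose $i$-th set is row $i$ of one layer
together with column $i$ of the other. Repeated bisection shows that its treedepth is $O(L)$. For
every matrix with this graph and every GBP solution, the least alphabet is therefore
$\Omega(\sqrt{L/\log L})$ and $O(L)$. The $L\times L\times L$ lattice has the same lower bound and
the upper bound $O(L^2)$. In both cases an edge needs $\Theta(\log N)$ bits.
\item For contracting solutions on these lattices, the dimension $(2|2)$ of \cite{CC08} is optimal
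in each parity. Giving up one state of either parity costs $N^{\Omega(1)}$ states of the other.
\item The worst case is $\Theta(k)$ at treedepth $k$. At any fixed treewidth of at least $9$ it is
$\log N$, up to a factor $O(\log\log N)$.
\end{itemize}

We have not determined the exponent. On the complete graph with unrestricted weights our bounds are
$\Omega(\sqrt{N/\log N})$ and $2N$, and Theorem \ref{th:sharp}(c) suggests that the linear order is
the true one. The loss occurs in Lemma \ref{lem}, where a span of $q\times q$ matrices may grow by
one dimension at a time. We also do not know whether the exponential dependence on the genus is
necessary. Finally, our bounds say nothing about models that match only the total $\det H$ and may
pass information through edges whose entries vanish.

\appendix

\section{Loop Terms from the Permutation Expansion}
\label{app:terms}

Divide row $a$ of the matrix (\ref{param}) by $D_a$ and expand the determinant over permutations.
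Let $C'$ consist of the permutation cycles of length at least three. Each of them contributes
$-\prod u_{ab}/(1-x_{ab})$. A fixed point either contributes $1$ or \emph{selects} one incident
edge, with weight $x/(1-x)$. Regard a transposition as another way for both ends to select an edge.
A doubly selected edge then has total weight $(x^2-x)/(1-x)^2=-x/(1-x)$.

Multiply by $\prod(1-x_{ab})$ to obtain $\det H/Z_{\rm BP}$. An edge outside $C'$ that is selected
by $l=0,1,2$ of its ends now has weight $1-x$, $x$, $-x$ respectively, which equals
$\delta_{l0}+(-x)(-1)^l$. Expand these binomials, and let $C$ consist of $C'$ and the edges on
which the second term is taken. A node outside $C'$ selects either nothing or one of its $d_C(a)$
edges in $C$, the latter with a minus sign. It thus contributes $1-d_C(a)$. This is
Eq.~(\ref{series}), and the term vanishes if $C$ has a node of valence one.

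\section{Examples Requiring Large Alphabets}
\label{app:sharp}

Throughout this Appendix every corner matrix is divided by $s$. For a model that reproduces the
series of $H_s(\G)$, the product around a cycle of length $\ell$ then has trace
$s^\ell-2\in[-2,-1]$.

\subsection{Treedepth and approximate terms}

Take a digraph with $k$ hubs $h$, with $n$ other vertices $i$, and with all arcs $(h,i)$ and
$(i,h)$. Form $\G$ by replacing each vertex $v$ by an edge $\{v^-,v^+\}$ and each arc $(v,w)$ by an
edge $\{v^+,w^-\}$. Removing the $2k$ hub nodes leaves a matching, so the treedepth is at most
$2k+2$. Let $A_{vw}$ be the product of the two corner matrices along $v^-,v^+,w^-,w^+$. On a graph
with a $K_{2(k+n)}$ minor, use the paths of Section \ref{sub:minor} instead.

Regard these complex matrices as real ones of size $d=2(q-1)$. This replaces each trace by twice
its real part. By hypothesis, every directed cycle then has trace in $[-4\Lambda,-1/\Lambda]$.
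Suppose that $d<k$.

For each $i$ let $P_i=(A_{hi}A_{ih'})_{h,h'}$, a vector in a real space of dimension at most $k^4$.
Define a $k$-linear form on this space by
\[
F(P^1,\dots,P^k)=\sum_{\pi\in S_k}\ \prod_{\text{cycles }(h_1\dots h_\ell)\text{ of }\pi}
\Big(-\tr P^{h_1}_{h_1h_2}P^{h_2}_{h_2h_3}\cdots P^{h_\ell}_{h_\ell h_1}\Big).
\]
For distinct $i_1,\dots,i_k$ every trace belongs to a directed cycle, so
\begin{equation}
\Lambda^{-k}\le F(P_{i_1},\dots,P_{i_k})\le k!\,(4\Lambda)^k .
\label{F}
\end{equation}
On the other hand, $F(P_i,\dots,P_i)=0$. Indeed, with $Y_h=A_{ih}A_{hi}$ the traces become
$\tr Y_{h_1}\cdots Y_{h_\ell}$. The sum is then $(-1)^kk!$ times the trace of
$Y_1\otimes\dots\otimes Y_k$ composed with the antisymmetrizer of $(\mathbb R^d)^{\otimes k}$, and
the antisymmetrizer is zero for $d<k$. This is the identity used in \cite{DGLRS,RS}.

Choose disjoint index sets $I_1,\dots,I_k$ in turn. The set $I_h$ is taken from the indices not yet
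used, and its vectors form a basis of maximal volume for the span of all unused $P_i$. By Cramer's
rule, each of the at least $n-k^5$ remaining vectors has coordinates in $[-1,1]$ in every one of
these bases. Fix $\delta>0$. For $n$ large in terms of $k$ and $\delta$, the pigeonhole principle
gives $k$ remaining indices $i_1,\dots,i_k$ whose coordinates agree to within $\delta$ in all the
bases. Thus for each $h$
\[
P_{i_1}=P_{i_h}+\sum_{l\in I_h}\varepsilon_lP_l,\qquad|\varepsilon_l|\le\delta .
\]
Substitute this expression in argument $h$ of $F(P_{i_1},\dots,P_{i_1})$ and expand. Every
resulting term has $k$ distinct indices, so Eq.~(\ref{F}) gives
\[
0\ge\Lambda^{-k}-\big((1+k^4\delta)^k-1\big)\,k!\,(4\Lambda)^k .
\]
This fails when $\delta$ is small in terms of $k$ and $\Lambda$. Hence $2(q-1)\ge k$, which is
Theorem \ref{th:sharp}(a).

\subsection{Bounded treewidth}

Fix $r\ge2$ and put $n=r^2+2$. We define digraphs $\Delta_h$, each with a source and a sink. The
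digraph $\Delta_0$ is a single arc. To form $\Delta_{h+1}$, take $n$ copies of $\Delta_h$, with
sources $a_i$ and sinks $b_i$. Add a source $a$, a sink $b$, a vertex $z$, and the arcs $(a,a_i)$,
$(z,a_i)$, $(b_i,z)$, $(b_i,b)$ for all $i$. The bags $\{a,z,b\}$ and $\{a,z,b,a_i,b_i\}$, used
recursively, give a tree decomposition with bags of size at most five.

Form $\G$ from $\Delta_r$ by replacing each vertex $v$ by an edge $\{v^-,v^+\}$, and each arc
$(v,w)$ by two paths from $v^+$ to $w^-$, of lengths one and two. Doubling the bags and adding a
bag of size three for each arc shows that the treewidth is at most nine. Moreover $N=r^{O(r)}$.

Let a model reproduce the series, and put $d=q-1$. The two routes for an arc have two and three
corners. Call their matrix products $A'$ and $A''$, and give the arc the matrix
$A=(A''-sA')/(1-s)$. Expand the trace around a directed cycle over the choices of routes, each of
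which has trace $s^\ell-2$. The two coefficients sum to one, so the constant $-2$ survives. The
terms $s^\ell$ cancel, because $s^3-s\cdot s^2=0$. So every directed cycle of $\Delta_r$ has trace
$-2$.

Suppose that $d<r$. We claim that in each copy of $\Delta_h$, the affine hull of the products along
paths from source to sink contains a matrix of rank at most $d-h$. This is clear for $h=0$. For the
step from $h$ to $h+1$, let $P_i$ be such a matrix for copy $i$, and put
\[
B_i^{vw}=A_{va_i}P_iA_{b_iw},\qquad v\in\{a,z\},\quad w\in\{z,b\}.
\]
The affine hull for $\Delta_{h+1}$ contains every $B_i^{ab}$, and every $B_i^{az}B_{i'}^{zb}$ with
$i\ne i'$. Since $n\ge d^2+2$, some $B_i^{zb}$ is an affine combination of the other
$B_{i'}^{zb}$. For this $i$ the hull also contains $B_i^{az}B_i^{zb}$.

Put $Q=A_{b_iz}A_{za_i}$. The cycles through $z$ and copy $i$ give $\tr P_iQ=-2$, so $P_iQ$ has an
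eigenvalue $\lambda\notin\{0,1\}$. The hull contains
\[
\frac{B_i^{az}B_i^{zb}-\lambda B_i^{ab}}{1-\lambda}
=\frac{A_{aa_i}(P_iQ-\lambda)P_iA_{b_ib}}{1-\lambda}.
\]
An eigenvector for $\lambda$ lies in the image of $P_i$ and is annihilated by $P_iQ-\lambda$. This
matrix therefore has smaller rank than $P_i$, which proves the claim.

At $h=r$ the claim gives a negative rank, which is absurd. Hence
$q-1\ge r=\Omega(\log N/\log\log N)$, which is Theorem \ref{th:sharp}(b).

\subsection{Bounded weights on the complete graph}

We compare a count of cycle covers with Hadamard's inequality. The idea goes back to Friedland
\cite{Fri89}, and weighted cycle covers were applied to zero-sum cycles by Sivashankar
\cite{Siv26b}.

Put $n=\lfloor N/2\rfloor$ and $d=q-1$. The cycle terms are non-zero, so $d\ge1$. Use the
construction of Section \ref{sub:minor} with single nodes as the sets $B_i^\pm$. It gives
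$d\times d$ matrices $A_{ii'}$ of norm at most $\Lambda^2$, with trace at most $-1$ on every
directed cycle. Let ${\bf A}(z)$ have blocks $z_iA_{ii'}$ and zero diagonal blocks. From
$\det(1-{\bf A})=\exp(-\sum_l\tr{\bf A}^l/l)$, the coefficient of $z_1\cdots z_n$ in this
determinant is a sum over the permutations without fixed points. Each permutation contributes the
product of $-\tr$ over its cycles. The coefficient is therefore at least $n!/3\ge(n/e)^n$.

When all $|z_i|=\rho$, each row of $1-{\bf A}$ has squared norm at most $1+\rho^2n\Lambda^4$. Take
$\rho^{-2}=nd\Lambda^4$. The inequalities of Cauchy and Hadamard give
\[
(n/e)^n\le\rho^{-n}(1+1/d)^{nd/2}\le(e\,nd\Lambda^4)^{n/2},
\]
so $d\ge n/(e^3\Lambda^4)$.

For the upper bound, let $\omega=e^{2\pi{\rm i}/N}$. Take
$K_{abc}={\rm diag}(\omega,\dots,\omega^{N-1})$ if $c<b$, and the identity otherwise. This is the
usual labelling without zero-sum cycles \cite{BBK22}, written in terms of characters. A cycle has
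between $1$ and $N-1$ descents, so its trace is $-1$. The model of Section \ref{sub:conn} then has
$2N$ letters. Before division by $s$, its corner matrices are direct sums of the scalar $s^2$ and
two unitary matrices multiplied by $s$, so their norm is $s$. This completes the proof of Theorem
\ref{th:sharp}(c).

\end{document}
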